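# Adaptive Delayed Acceptance MCMC without Diminishing Adaptation

Claude

*Autonomous unpublished manuscript*

**Summary.** Cui, Fox and O'Sullivan proved that adaptive delayed acceptance Metropolis–Hastings (ADAMH) is ergodic under compactness, continuity and diminishing adaptation. We replace diminishing adaptation by a strictly weaker condition: only the dependence of the adaptation on the *order* of its recent training data has to diminish. We assume that the kernels have a common spectral gap and a uniform one-step overlap with the target, as they do in the setting of the earlier theorem. The training data must also be recorded in a regular way, for example rounded to a finite set, or perturbed by Gaussian noise and censored outside a ball. The proposal and the error model may then be refitted at every step by any measurable function of the unordered records. For all such rules we prove convergence in total variation at a polynomial rate whose exponent depends only on the gap. Averages of bounded functions converge almost surely at the rate $\sqrt{\log\log n/n}$. Examples show that neither the restriction on order nor the regularity of the records can be omitted.

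**Keywords:** adaptive MCMC, delayed acceptance, enhanced error model, ergodicity, permutation invariance, inverse problem

## 1. Introduction

### 1.1. Overview

When the forward model of an inverse problem is expensive, delayed acceptance (Christen and Fox, 2005) saves work by screening proposals with a cheap approximation. The ADAMH algorithm of Cui et al. (2011) learns this approximation during the run. Their Theorem 1, developed further in Cui et al. (2019), obtains simultaneous uniform ergodicity from compactness and continuity, and then applies the theorem of Roberts and Rosenthal (2007). It therefore needs *diminishing adaptation*: successive transition kernels must become indistinguishable.

This is easy to verify for a running mean and covariance. It is a serious obstacle for richer error models, where one new training point can change the number of mixture components, the rank of a reduced basis, or the local optimum found by an optimizer. Existing methods stop adapting (Cui et al., 2015), or adapt increasingly rarely (Sherlock et al., 2017; Chimisov et al., 2018). For neural network surrogates, Bérešová et al. (2026) likewise offer a choice between freezing the surrogate and ensuring diminishing adaptation.

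General theory has relaxed compactness (Saksman and Vihola, 2010; Fort et al., 2011; Chotard, 2026). For laws of large numbers, it suffices that the changes in the kernel vanish on average (Laitinen and Vihola, 2024). Unrestricted adaptation is possible at regeneration times (Gilks et al., 1998). The result closest to ours in purpose is that of Holden et al. (2009), who allow non-diminishing adaptation at every step. They require independence proposals satisfying a Doeblin condition, and information gained from local moves cannot be used to adapt.

We treat general kernels with a common spectral gap, including local moves. The bias of an adaptive sampler arises because the choice of kernel carries information about the current state. We show that an unordered collection of regular records carries almost no such information, even though it has steered the chain throughout the run. No continuity, stability or complexity condition on the fitting procedure is needed.

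That noise and shuffling together hide individual observations is familiar in differential privacy (Erlingsson et al., 2019) and in the study of permutation mixtures (Han and Niles-Weed, 2024). The additional difficulty here is feedback: the shuffled sample is inspected at every step and determines how the next observation is generated. Our proof borrows the maximized likelihood weight of Shtarkov (1987), the gradient inequality for mixtures of Lindsay (1983), the energy method of Nash (1958), and the hole-filling argument of Widman (1971).

### 1.2. Outline of this paper

Section 2 recalls delayed acceptance and defines regular records. Section 3 gives the algorithm, the theorems and their proofs. Section 4 presents an application to error models and examples that delimit the results. Section 5 discusses what remains open.

## 2. Bayesian inverse problems and computation

### 2.1. Delayed acceptance and error models

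Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$. In an inverse problem it is the posterior for data $\tilde d=F(x)+e$. Given a reduced model $F^*$, an enhanced error model (Kaipio and Somersalo, 2007) treats $B=F-F^*$ as additional noise. This produces an approximate posterior $\pi^*_{\xi,x}$, which has an index $\xi$ and may depend on the current state $x$.

Delayed acceptance proposes $y\sim q_\gamma(x,\cdot)$ and passes it to a second stage with probability

$$\alpha(x,y)=\min\left\{1,\frac{\pi^*_{\xi,x}(y)q_\gamma(y,x)}{\pi^*_{\xi,x}(x)q_\gamma(x,y)}\right\}.$$

After the second stage, the overall acceptance probability is

$$\min\{\alpha(x,y),\ r_\gamma(x,y)\alpha(y,x)\},\tag{1}$$

where $r_\gamma$ is the Hastings ratio for $\pi$. Proposals of zero target density are rejected. The resulting kernel $K_\theta$, with $\theta=(\gamma,\xi)$, is $\pi$-reversible. We write $K_\gamma$ for the ordinary Metropolis–Hastings kernel. All families of kernels are assumed jointly measurable.

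### 2.2. Regular records

At each iteration, including those that reject, we store a *record* $Z_n\sim R(X_n,\cdot)$. Here $R$ is a fixed Markov kernel into a standard Borel space $\mathcal Z$. Put $\nu=\pi R$. The record is **regular** if $R(x,dz)=\rho(x,z)\nu(dz)$ with $\rho\ge0$ and

$$\rho(x,z)=\sum_j a_j(x)b_j(z),\qquad \sum_j\|a_j\|_\infty\|b_j\|_\infty<\infty.\tag{2}$$

**Record 1.** *Rounding.* Any record taking finitely many values, each of positive $\nu$-probability, is regular.

**Record 2.** *Gaussian noise.* Let $H:\mathcal X\to\mathbb R^m$ be measurable, for instance $H=B$ or $H(x)=(x,F(x))$. Fix any $\sigma>0$ and $r>0$. Draw $Z\sim N(H(x),\sigma^2I)$, and replace it by a blank symbol if $|Z|>r$.

To check (2), rescale so that $\sigma=1$. On the ball, the Lebesgue density of $Z$ is a constant multiple of

$$\sum_{k\in\mathbb N_0^m}e^{-|H(x)|^2/2}H(x)^k\cdot e^{-|z|^2/2}z^k/k!.$$

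The $k$th term is bounded by $r^{|k|}/\sqrt{k!}$, which is summable. The density of $\nu$ is continuous and positive on the ball, so dividing by it preserves summability. The blank has positive $\nu$-probability, and its expansion follows by integrating over the ball.

## 3. Adaptive delayed acceptance without diminishing adaptation

### 3.1. The algorithm

An adaptive sampler is a process $(X_n,Z_n,\Theta_n)_{n\ge1}$, adapted to a filtration $(\mathcal F_n)$, with $Z_1\sim R(X_1,\cdot)$ and

$$P(X_{n+1}\in dy,\ Z_{n+1}\in dz\mid\mathcal F_n)=K_{\Theta_n}(X_n,dy)R(y,dz).$$

The adaptation may ignore the records and use the exact history, so this includes ADAMH. We call the sampler **order-blind** if

$$\Theta_n=A_n(Z_1,\dots,Z_n)$$

for measurable functions $A_n$ that are symmetric in their arguments. These functions may also depend on an independent random seed, on which we condition.

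ALGORITHM 1. *Order-blind ADAMH.* Given $X_n$:

(a) Draw $Z_n\sim R(X_n,\cdot)$ and add it to the stored records.

(b) Sort or shuffle the records, and apply any fitting procedure to them to obtain $\Theta_n=(\Gamma_n,\Xi_n)$.

(c) Draw $X_{n+1}$ by one delayed acceptance step with kernel $K_{\Theta_n}$.

The noise affects only the training data. Step (c) uses the exact posterior.

### 3.2. Ergodicity conditions and theorems

The theorems apply to any family of $\pi$-invariant kernels. We use three conditions.

**(G) Gap.** For some $\varepsilon\in(0,1]$, we have $\|K_\theta f\|^2_{L^2(\pi)}\le(1-\varepsilon)\|f\|^2_{L^2(\pi)}$ for all $\theta$ and all $f$ with $\pi(f)=0$.

**(O) Overlap.** For some $\varepsilon_0>0$, we have $\|K_\theta(x,\cdot)-\pi\|_{TV}\le1-\varepsilon_0$ for all $\theta$ and $x$.

For the third condition, let $A_{n,j}$, for $n,j\ge1$, be $\mathcal F_n$-measurable random functions of $j$ records, symmetric in those records. Put

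$$d_{n,j}=E\left\|K_{\Theta_{n+j}}(X_{n+j},\cdot)-K_{A_{n,j}(Z_{n+1},\dots,Z_{n+j})}(X_{n+j},\cdot)\right\|_{TV}.$$

**(D) Diminishing dependence on order.** The $A_{n,j}$ can be chosen so that $d_{n,j}\to0$ as $n\to\infty$, for each fixed $j$.

Diminishing adaptation says that $\sup_x\|K_{\Theta_{n+1}}(x,\cdot)-K_{\Theta_n}(x,\cdot)\|_{TV}\to0$ in probability. It implies (D), with the constant functions $A_{n,j}\equiv\Theta_n$ and any record. An order-blind sampler satisfies (D) with $d_{n,j}=0$, however much its kernel changes.

THEOREM 1. *Suppose that (G) and (O) hold and that the record is regular. For every adaptive sampler, every choice of the $A_{n,j}$, and all $n,L\ge1$,*

$$\|\mathcal L(X_{n+L})-\pi\|_{TV}\le CL^{-\varepsilon^2/4000}+\sum_{j=1}^{L-1}d_{n,j},\tag{3}$$

*where $C$ depends only on $\varepsilon$, $\varepsilon_0$ and the sum in (2). In particular, (D) implies that the sampler is ergodic.*

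THEOREM 2. *Consider an order-blind sampler with a regular record, and suppose that (G) holds. Suppose also that either (O) holds or $X_1$ has a density in $L^2(\pi)$. For measurable $g$ with $|g|\le1$, put $S_n=\sum_{k\le n}\{g(X_k)-\pi(g)\}$. Then, for $n\ge3$ and $t>0$:*

*(a) $\|\mathcal L(X_n)-\pi\|_{TV}\le Cn^{-\varepsilon^2/4000}$;*

*(b) $\sum_{k\le n}\|\mathcal L(X_k)-\pi\|_{TV}^2\le C(\log n)^C$;*

*(c) $P(|S_n|\ge t\sqrt n)\le C(\log n)^Ce^{-ct^2}$;*

*(d) $\limsup_n|S_n|/\sqrt{n\log\log n}\le C$ almost surely.*

*The constants $c,C>0$ depend only on $\varepsilon$, the sum in (2), and either $\varepsilon_0$ or an upper bound on the $L^2$ norm of the initial density. They do not depend on the rules $A_n$.*

Theorem 2 is proved in Sections 3.3–3.5.

**Proof of Theorem 1:** Given $\mathcal F_n$, let $X'$ be the order-blind sampler with rules $A_{n,j}$ and $X'_1\sim K_{\Theta_n}(X_n,\cdot)$. Fix a measurable $f$ with $0\le f\le1$. Let $h_j(z_1,\dots,z_j,x)$ be the expectation of $f(X'_L)$ when this sampler is continued from step $j$ with the indicated records and state. Put

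$$m_j=Eh_j(Z_{n+1},\dots,Z_{n+j},X_{n+j}).$$

Then $m_L=Ef(X_{n+L})$. Conditioning on $\mathcal F_{n+j}$ gives $|m_{j+1}-m_j|\le d_{n,j}$. Theorem 2(a) gives $|m_1-\pi(f)|\le CL^{-\varepsilon^2/4000}$. This proves (3). Under (D), let $n\to\infty$ and then $L\to\infty$. ■

COROLLARY 1. *Suppose that $\pi$ has a density $h$ with respect to a finite measure $\lambda$, and that the proposal densities with respect to $\lambda$ are bounded by a constant $Q$. Suppose that the delayed acceptance kernels are simultaneously uniformly ergodic. Then (G) and (O) hold, so ADAMH is ergodic whenever (D) holds for a regular record.*

**Proof:** Choose $m$ with $\|K_\theta^m(x,\cdot)-\pi\|_{TV}\le1/4$ for all $\theta,x$. The operator $K_\theta^m-\pi$ has norm at most $1/2$ on $L^\infty(\pi)$. By reversibility the same holds on $L^1(\pi)$, and by interpolation on $L^2(\pi)$. Self-adjointness gives $\|K_\theta-\pi\|_{2\to2}\le2^{-1/m}$, which is (G).

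If $K_\theta(x,\{x\})>2^{-1/m}$, then $\pi(\{x\})>1/4$, so $K_\theta(x,\cdot)\wedge\pi$ has mass at least $1/4$. Otherwise the accepted moves have mass at least $\delta=1-2^{-1/m}$ and density at most $Q$. Choose $t\in(0,Q]$ with $Q\lambda(0<h<t)\le\delta/2$. Restricting to $\{h\ge t\}$ shows that $K_\theta(x,\cdot)\wedge\pi$ has mass at least $t\delta/(2Q)$. This is (O). ■

Cui et al. (2011) assume such bounded densities, and use their conditions (a)–(e) to derive simultaneous uniform ergodicity. (We read those conditions as their proof does, with acceptance probabilities continuous in the state and the indices.) Corollary 1 therefore contains their Theorem 1, with its condition (f) replaced by (D).

### 3.3. A weighted energy inequality

Until the last paragraph of Section 3.5, the sampler is order-blind and $X_1$ has density $v_0\in L^2(\pi)$. Constants $c,C$ may change from line to line.

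After discarding a $\nu$-null set, $\rho$ integrates to one in each variable. Centring and rescaling the factors in (2), we may write

$$\rho(x,z)=1+\langle a(x),b(z)\rangle_{\ell^2},$$

$$\pi(a)=\nu(b)=0,\qquad\sum_j\|a_j\|_\infty^2\le1,\qquad\sum_j\|b_j\|_\infty^2\le C.$$

For $z\in\mathcal Z^n$, let $z^{-i}$ denote $z$ without its $i$th entry. Write $\rho_i=\rho(x,z_i)$, $T_n=\sum_i b(z_i)$ and $\operatorname{av}=n^{-1}\sum_{i=1}^n$.

Let $\mathcal H_n$ consist of the functions in $L^2(\nu^n\otimes\pi)$ that are symmetric in $z$. Unmarked norms and integrals refer to this product measure. Write $U=\bar U+U^\circ$, where $\bar U(z)=\int U(z,x)\pi(dx)$.

Let $\mathcal K_n$ be the adjoint of $U\mapsto\int K_{A_n(z)}(x,dy)U(z,y)$. It fixes functions of $z$ and commutes with multiplication by them. By invariance and (G),

$$\overline{\mathcal K_nU}=\bar U,\qquad\|\mathcal K_nU^\circ\|^2\le(1-\varepsilon)\|U^\circ\|^2.\tag{4}$$

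Let $v_n$ be the density of $(Z_1,\dots,Z_n,X_{n+1})$, symmetrized in the records. Since $A_n$ is symmetric, symmetrization commutes with $\mathcal K_n$. Hence

$$v_n=\mathcal K_n\big[\operatorname{av}\rho_i\,v_{n-1}(z^{-i},x)\big].\tag{5}$$

We measure $v_n$ against a penalized maximum likelihood. Put $\eta=\varepsilon/30$, and let $\mathcal C$ be the closed convex hull of $\{(1-\eta)a(x):x\in\mathcal X\}$. It is a compact subset of the unit ball of $\ell^2$ and contains $0$. For $w\in\mathcal C$, the function $p_w=1+\langle w,b\rangle$ is a probability density with respect to $\nu$, and $p_w\ge\eta$. Define

$$\phi_y(w)=\log p_w(y)-\tfrac\eta2|w|^2,\qquad W_n(z)=\exp\max_{w\in\mathcal C}\sum_{i=1}^n\phi_{z_i}(w)\ \ge1.$$

Let $w_n(z)$ be the unique maximizer, with $w_0=0$ and $W_0=1$. Put

$$\omega_i=\{W_{n-1}(z^{-i})/W_n(z)\}^{1/2},\qquad M(x)=\operatorname{av}\rho_i\omega_i^2.$$

LEMMA 1. *With $w=w_n(z)$, the following hold.*

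*(a) $|w|\le C|T_n|/n$ and $|\omega_i-1|\le C(|w|+1/n)$.*

*(b) For $f\in L^2(\pi)$,*

$$\pi\{(M-1)f^2\}\le\tfrac\varepsilon2\operatorname{Var}_\pi f+\left(\tfrac Cn-\tfrac\eta8|w|^2\right)\pi(f^2).$$

*(c) $\int W_n\le C$.*

**Proof:** (a) The first bound follows from $0\le\log W_n\le\langle w,T_n\rangle-n\eta|w|^2/2$.

The functions $\phi_y$ are uniformly Lipschitz and $\eta$-strongly concave on $\mathcal C$. With $w'=w_{n-1}(z^{-i})$, optimality of $w$ and $w'$ gives

$$n\eta|w-w'|^2/2\le\phi_{z_i}(w)-\phi_{z_i}(w')\le C|w-w'|.$$

Thus $|w-w'|\le C/n$. Optimality also gives $\phi_{z_i}(w')\le-\log\omega_i^2\le\phi_{z_i}(w)$. Therefore

$$\omega_i^2=e^{\eta|w|^2/2}/p_w(z_i)+O(1/n),\tag{6}$$

which proves the second bound.

(b) Put $m(x)=\operatorname{av}\rho_i/p_w(z_i)$ and $\tau=1-\pi(m)=1-\operatorname{av}1/p_w(z_i)$. The derivative of the objective at $w$ towards $(1-\eta)a(x)$ is nonpositive. This says that

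$$r(x):=1+\eta\langle w,a(x)\rangle+\frac{\eta(\tau-|w|^2)}{1-\eta}-m(x)\ge0.$$

Its mean is $\sigma=\pi(r)=(\tau-\eta|w|^2)/(1-\eta)\le2$, and so

$$m=1+\eta\langle w,a\rangle-\eta|w|^2+\eta\sigma-r.$$

In particular $m\le1+3\eta$ and $r\le2$. Hence $(e^{\eta|w|^2/2}-1)m\le3\eta|w|^2/4$. Using (6) and $r\ge2\eta r$,

$$M-1\le\eta\langle w,a\rangle-\eta|w|^2/4+\eta\sigma-2\eta r+C/n.$$

Since $\pi(a)=0$ and $|a|\le1$,

$$\pi(\langle w,a\rangle f^2)\le2|w|\{\pi(f^2)\operatorname{Var}_\pi f\}^{1/2}\le|w|^2\pi(f^2)/8+8\operatorname{Var}_\pi f.$$

Also

$$\pi(rf^2)\ge\sigma\pi(f)^2/2-2\operatorname{Var}_\pi f\ge\sigma\pi(f^2)/2-3\operatorname{Var}_\pi f.$$

The last three displays give (b), because $14\eta\le\varepsilon/2$.

(c) Put $I_n=\int W_n$. From the proof of (a),

$$W_n(z)\le W_{n-1}(z^{-n})\exp\{\phi_{z_n}(w_{n-1})+C_1/n\}.$$

Integrating first in $z_n$ gives $I_n\le e^{C_1/n}\int W_{n-1}e^{-\eta|w_{n-1}|^2/2}$. With $t=(C_1+1)/n$,

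$$e^{-\eta|w_{n-1}|^2/2}\le e^{-t}+t\,\mathbf 1\{\eta|w_{n-1}|^2/2<t\}.$$

On the indicated set, $W_{n-1}\le\exp(C|T_{n-1}|/\sqrt n)$.

We use the following consequence of Jensen's inequality. For random variables $Y_j$, weights $p_j>0$ with $\sum p_j\le1$, and $A\ge1$,

$$Ee^{Y_j^2/p_j}\le A\ \text{ for all }j\quad\Longrightarrow\quad Ee^{\sum_jY_j^2}\le A.\tag{7}$$

Hoeffding's inequality in each coordinate and (7) give $\int e^{c|T_{n-1}|^2/n}\le C$. It follows that $I_n\le e^{-1/n}I_{n-1}+C/n$, so $I_n$ is bounded. ■

For $V\in\mathcal H_{n-1}$, write $V_{[i]}=V(z^{-i},x)$ and define

$$\mathcal R_nV=\operatorname{av}\rho_i\omega_iV_{[i]}.$$

By (5), the functions $V_n=v_n/\sqrt{W_n}$ satisfy $V_n=\mathcal K_n\mathcal R_nV_{n-1}$. With $U=\mathcal R_nV$, define the nonnegative quadratic form

$$\mathcal E_n(V)=\|U^\circ\|^2+\int\operatorname{av}\rho_i(V_{[i]}-U)^2.$$

For a symmetric function $G$ of $n-1$ records, put

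$$\mathcal S_nG=\operatorname{av}G(z^{-i}),\qquad\mathcal D_n(G)=\|G\|^2-\|\mathcal S_nG\|^2.$$

Thus $\mathcal D_n(G)$ is the squared distance from $G(z^{-n})$ to the symmetric functions of $n$ records.

LEMMA 2. *There are constants $c_0,D>0$ such that, for $V\in\mathcal H_{n-1}$ and $U=\mathcal R_nV$,*

$$\|\mathcal K_nU\|^2+c_0\mathcal E_n(V)\le(1+D/n)\|V\|^2,\tag{8}$$

$$\mathcal D_n(\bar V)\le3\|V^\circ\|^2+3\mathcal E_n(V)+3\int\frac{|T_n|}{n}(U^\circ)^2.\tag{9}$$

**Proof:** Since $\int\rho_iV_{[i]}^2=\|V\|^2$, expanding the square gives

$$J:=\int\operatorname{av}\rho_i(V_{[i]}-\omega_iU)^2=\|V\|^2-\|U\|^2+\int(M-1)U^2.$$

Apply Lemma 1(b) for each $z$, and use (4) and $\|U\|\le C\|V\|$. We obtain

$$\|\mathcal K_nU\|^2+\tfrac\varepsilon2\|U^\circ\|^2+J+\tfrac\eta8\int|w_n|^2U^2\le(1+C/n)\|V\|^2.$$

By Lemma 1(a), the integral in $\mathcal E_n(V)$ is at most $2J+C\int|w_n|^2U^2+C\|V\|^2/n$. This proves (8).

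For (9), write

$$\bar V(z^{-n})-\bar U(z)=-V^\circ_{[n]}+(V_{[n]}-U)+U^\circ.$$

Square this and integrate against $\rho_n\,d(\nu^n\otimes\pi)$, whose $z$-marginal is $\nu^n$. By symmetry, in the last term $\rho_n$ can be replaced by $\operatorname{av}\rho_i\le1+|T_n|/n$. ■

Set $N_n=\|V_n\|^2$ and $e_n=\mathcal E_n(V_{n-1})$. Lemma 2 gives

$$N_n+c_0e_n\le(1+D/n)N_{n-1},\qquad\|V_n^\circ\|^2\le e_n,\qquad\mathcal D_{n+1}(\bar V_n)\le C(e_n+e_{n+1}).\tag{10}$$

In particular $N_n\le C(n+1)^D$. The Cauchy–Schwarz inequality and Lemma 1(c) give $N_n\ge c$ and

$$\|\mathcal L(X_{n+1})-\pi\|_{TV}\le\int\sqrt{W_n}\,|V_n^\circ|\le C\sqrt{e_n}.\tag{11}$$

### 3.4. The law of the unordered records

We next improve the polynomial bound on $N_n$ to a power of $\log n$. All intervals below are intervals of integers.

LEMMA 3. *Let $|g|\le1$ and $\pi(g)=0$. For $I=(s,t]$, put $S_I=\sum_{k\in I}g(X_k)$. Then*

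$$E\exp(cS_I^2/|I|)\le C\{t/(s+1)\}^DN_s.$$

**Proof:** Let $|u|\le1$, $U=\mathcal R_kV$ and $Y=(e^{ug}-1)U$. Then $\|Y\|\le C|u|\|U\|$. Since $\pi(g)=0$, also $\|\bar Y\|\le Cu^2\|U\|+C|u|\|U^\circ\|$. By (4) and (8),

$$\begin{aligned}\|\mathcal K_k(e^{ug}U)\|^2&\le\|\mathcal K_kU\|^2+C|u|\|U\|\|U^\circ\|+Cu^2\|U\|^2\\&\le\|\mathcal K_kU\|^2+c_0\|U^\circ\|^2+Cu^2\|V\|^2\\&\le(1+D/k+Cu^2)\|V\|^2.\end{aligned}$$

Put $\tilde V_s=V_s$ and $\tilde V_k=\mathcal K_k(e^{ug}\mathcal R_k\tilde V_{k-1})$ for $k\in I$. Using Lemma 1(c) and $N_s\ge c$,

$$Ee^{uS_I}=\int\sqrt{W_t}\,\tilde V_t\le C\{t/(s+1)\}^DN_se^{Cu^2|I|}.$$

This bound also holds for $|u|>1$, because $|S_I|\le|I|$. Now average over $u\sim N(0,2c/|I|)$ with $c$ small. ■

Call a function $\psi$ on $\mathcal Z^j$ *degenerate* if its $\nu$-integral in each variable vanishes.

LEMMA 4. *Let $\psi\in L^2(\nu^j)$ be degenerate, with values in a separable Hilbert space. For $n\ge3$,*

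$$E\Big|\sum_{t_1<\dots<t_j\le n}\psi(Z_{t_1},\dots,Z_{t_j})\Big|\le C_j\,n^{j/2}(\log n)^{3j/2}\|\psi\|.$$

**Proof:** For $t\le n$, let $\Omega_t\in\mathcal F_t$ be the event that

$$\Big|\sum_{k\in I}a(X_k)\Big|^2\le A|I|\log n\quad\text{for all intervals }I\subset(0,t].$$

By Lemma 3, (7), the polynomial bound on $N_s$ and a union bound, we can choose $A=A_j$ so that $P(\Omega_n^c)\le Cn^{-j}$.

Each record has conditional density at most $C$ given the past. The sum in the lemma therefore has $L^2(P)$ norm at most $C_jn^j\|\psi\|$. So $\Omega_n^c$ contributes at most $C_jn^{j/2}\|\psi\|$ to the expectation.

For $i\le j$, let $\beta_i(\ell)$ be the least constant such that

$$E\Big[\mathbf 1_{\Omega_t}\Big|\sum_{s<t_1<\dots<t_i\le t}\psi(Z_{t_1},\dots,Z_{t_i})\Big|^2\ \Big|\ \mathcal F_s\Big]\le\beta_i(\ell)^2\,\ell^{\,i}\|\psi\|^2$$

for all $(s,t]\subset(0,n]$ of length at most $\ell$ and all Hilbert-valued degenerate $\psi$ of $i$ variables. Here $\mathcal F_0$ is trivial, and $\psi$ may be $\mathcal F_s$-measurable.

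For $i=1$, the variable $\psi(Z_k)$ is the sum of $\int\psi(y)\langle a(X_k),b(y)\rangle\nu(dy)$ and a martingale difference with conditional second moment at most $C\|\psi\|^2$. On $\Omega_t$, the sum of the integrals has norm at most $C\|\psi\|\sqrt{A\ell\log n}$. Hence $\beta_1(\ell)\le C_j\sqrt{\log n}$.

For $i\ge2$ and $\ell\ge2$ a power of two, split the interval into two parts of length at most $\ell/2$. Group the terms by the number $m$ of indices in the left part. For $0<m<i$, condition at the splitting point. Summing over the left indices produces a degenerate function of the other $i-m$ variables. Its norm is the norm of an $m$-fold sum with values in $L^2(\nu^{i-m})$. Since the events $\Omega_t$ decrease, the two conditional bounds can be applied in succession. Minkowski's inequality and $2^{1-i/2}\le1$ give

$$\beta_i(\ell)\le\beta_i(\ell/2)+\sum_{m=1}^{i-1}\beta_m(\ell/2)\beta_{i-m}(\ell/2),\qquad\beta_i(1)=0.$$

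By induction on $i$, we get $\beta_i(\ell)\le C_j(\log n)^{3i/2-1}$ for all powers of two $\ell\le2n$. ■

We recall the decomposition of Hoeffding (1948). A symmetric $G\in L^2(\nu^n)$ is an orthogonal sum $\sum_{j=0}^nG^{(j)}$, where

$$G^{(j)}=\sum_{t_1<\dots<t_j}\psi_j(z_{t_1},\dots,z_{t_j}),\qquad\|G^{(j)}\|^2=\binom nj\|\psi_j\|^2,$$

and each $\psi_j$ is symmetric and degenerate. The operator $\mathcal S_{n+1}$ replaces $\psi_j$ by $(1-\frac j{n+1})\psi_j$, now summed over $n+1$ variables. Consequently

$$\|(\mathcal S_{n+1}G)^{(j)}\|^2=\Big(1-\frac j{n+1}\Big)\|G^{(j)}\|^2,\qquad\mathcal D_{n+1}(G)=\sum_j\frac j{n+1}\|G^{(j)}\|^2.\tag{12}$$

LEMMA 5. *For $n\ge3$, we have $N_n+\sum_{k\le n}e_k\le C(\log n)^C$.*

**Proof:** Take $G=\bar V_n$. Since $0\le G\le\bar v_n$, Lemma 4 gives

$$\|G^{(j)}\|^2=\int GG^{(j)}\le E|G^{(j)}(Z_1,\dots,Z_n)|\le C_j(\log n)^{3j/2}\|G^{(j)}\|.$$

Also $|G^{(0)}|\le1$. Fix an integer $J\ge3$. Use these bounds for $j<J$, and use (10) and (12) for $j\ge J$. As $N_{n+1}\le(1+D)N_n$, we obtain, for $n\ge J$,

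$$N_{n+1}\le\frac{C_2n}{J}(e_n+e_{n+1})+C_J(\log n)^{3J},$$

with $C_2$ independent of $J$. Two applications of (10) give

$$N_{n+1}+c_0(e_n+e_{n+1})\le(1+D'/n)N_{n-1},\qquad D'=2D+D^2.$$

Choose $J\ge2C_2D'/c_0$. If $N_{n+1}\ge2C_J(\log n)^{3J}$, then $c_0(e_n+e_{n+1})\ge D'N_{n+1}/n$, and so $N_{n+1}\le N_{n-1}$. Thus

$$N_{n+1}\le\max\{N_{n-1},\ 2C_J(\log n)^{3J}\}.$$

This bounds $N_n$. Summing the first inequality in (10) bounds $\sum_{k\le n}e_k$. ■

### 3.5. Convergence at every iteration

Lemma 5 shows that $e_n$ is small for most $n$. It remains to exclude a rule that concentrates its bias at rare times.

LEMMA 6. *For $n\ge1$, we have $\|\mathcal L(X_{n+1})-\pi\|_{TV}\le Cn^{-\varepsilon^2/4000}$.*

**Proof:** We may take $n$ large. Choose $r$ with $3^r\le n^{1/8}<3^{r+1}$, and put $s_0=n-3^r$.

*Step 1: discarding atypical records.* Define

$$V'_{s_0}=V_{s_0}\mathbf 1\{|T_{s_0}|\le n^{3/4}\},\qquad V'_k=\mathcal K_k\mathcal R_kV'_{k-1},\qquad e'_k=\mathcal E_k(V'_{k-1})$$

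for $s_0<k\le n$. By Lemma 4 with $\psi=b$, the discarded probability is at most $Cn^{-1/4}(\log n)^{3/2}$. The recursion (5) preserves positivity and mass. As in (11),

$$\|\mathcal L(X_{n+1})-\pi\|_{TV}\le C\sqrt{e'_n}+Cn^{-1/4}(\log n)^{3/2}.\tag{13}$$

By (8), both $\max_k\|V'_k\|^2$ and $\sum_ke'_k$ are at most $CN_{s_0}$. Put $\zeta=n^{-1/4}N_{s_0}$ and

$$\mathcal G_k=\{|T_k|\le n^{3/4}+(k-s_0)\sup|b|\}.$$

The operators $\mathcal R_k$ and $\mathcal S_k$ take functions supported on $\mathcal G_{k-1}$ to functions supported on $\mathcal G_k$, and $\mathcal K_k$ preserves that support. On $\mathcal G_k$, both $\omega_i$ and $\operatorname{av}\rho_i$ equal $1+O(n^{-1/4})$.

Let $V$ be supported on $\mathcal G_{k-1}$ with $\|V\|^2\le CN_{s_0}$, and let $U=\mathcal R_kV$. Expanding the square in $\mathcal E_k$ gives

$$\mathcal E_k(V)=\|V\|^2-\|\bar U\|^2+O(\zeta).$$

Together with (4), (9) and $\|U^\circ\|^2\le\mathcal E_k(V)$, this yields

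$$\|\mathcal K_kU\|^2+\varepsilon\mathcal E_k(V)\le\|V\|^2+C\zeta,\tag{14}$$

$$\mathcal D_k(\bar V)\le3\|V^\circ\|^2+3\mathcal E_k(V)+C\zeta.\tag{15}$$

If $V=G$ depends only on the records, then also

$$\|\bar U-\mathcal S_kG\|\le Cn^{-1/4}\|G\|,\qquad\mathcal E_k(G)=\mathcal D_k(G)+O(\zeta).\tag{16}$$

*Step 2: comparison with independent sampling.* Fix $s$ with $s_0<s<n$. Put $G_s=\overline{V'_s}$ and $G_k=\mathcal S_kG_{k-1}$ for $k>s$. By (12), $\mathcal D_k(G_{k-1})$ is nonincreasing in $k$. Hence (15) and (16) give

$$\mathcal E_k(G_{k-1})\le d+C\zeta,\qquad d:=3(e'_s+e'_{s+1}).\tag{17}$$

Let $\Delta_k=V'_k-G_k$, $Y_k=\mathcal R_k\Delta_{k-1}$ and $\delta_k=\mathcal R_kG_{k-1}-G_k$. Since $\mathcal K_kG_k=G_k$, we have $\Delta_k=\mathcal K_k(Y_k+\delta_k)$. By (16) and (17),

$$\|\bar\delta_k\|\le Cn^{-1/4}N_{s_0}^{1/2},\qquad\|\delta_k^\circ\|^2\le d+C\zeta.$$

Using (14) and $\|Y_k^\circ\|^2\le\mathcal E_k(\Delta_{k-1})$, we find

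$$\begin{aligned}\|\Delta_k\|^2&\le\|\mathcal K_kY_k\|^2+2\|Y_k^\circ\|\|\delta_k^\circ\|+\|\delta_k^\circ\|^2+C\zeta\\&\le\|\Delta_{k-1}\|^2-\tfrac\varepsilon2\mathcal E_k(\Delta_{k-1})+3d/\varepsilon+C\zeta.\end{aligned}$$

Now $\|\Delta_s\|^2\le e'_s$ and $e'_k\le2\mathcal E_k(\Delta_{k-1})+2\mathcal E_k(G_{k-1})$. Summing over $k$,

$$\sum_{k=s+1}^ne'_k\le\frac{4e'_s}{\varepsilon}+(n-s)\Big(\frac{14d}{\varepsilon^2}+C\zeta\Big)\le(n-s)\Big\{\frac{46}{\varepsilon^2}(e'_s+e'_{s+1})+C\zeta\Big\}.\tag{18}$$

*Step 3: hole filling.* Put $\Phi(L)=\sum_{k=n-L+1}^ne'_k$. For $L\le3^{r-1}$, average (18) over $s=n-2L,\dots,n-L-1$. This gives

$$\Phi(L)\le184\,\varepsilon^{-2}\{\Phi(3L)-\Phi(L)\}+CL\zeta,$$

and therefore

$$\Phi(L)\le(1-\varepsilon^2/185)\Phi(3L)+CL\zeta.$$

Iterate over $L=1,3,\dots,3^{r-1}$. Since $185\cdot8\log3<1700$,

$$e'_n\le(1-\varepsilon^2/185)^r\Phi(3^r)+C3^r\zeta\le CN_{s_0}\,n^{-\varepsilon^2/1700}.$$

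Lemma 5 and (13) complete the proof. ■

**Proof of Theorem 2:** First let $X_1$ have an $L^2$ density. Part (a) is Lemma 6. Part (b) follows from (11) and Lemma 5.

For (c) and (d), we may centre and rescale $g$. Lemmas 3 and 5 give

$$Ee^{cS_I^2/|I|}\le C(\log n)^C\quad\text{whenever }I=(s,t]\subset(0,n]\text{ and }t\le2(s+1).\tag{19}$$

Divide $(0,n]$ into $(0,1],(1,2],(2,4],\dots$, truncating the last interval. These intervals satisfy $\sum_I\sqrt{|I|}\le C\sqrt n$. Jensen's inequality with weights proportional to $\sqrt{|I|}$ gives $Ee^{cS_n^2/n}\le C(\log n)^C$. This proves (c).

For (d), divide $(2^r,2^{r+1}]$ into $2^i$ equal intervals, for each $i=0,\dots,r$. By (19) and the Borel–Cantelli lemma, almost surely for all large $r$, all these intervals satisfy

$$|S_I|\le C\sqrt{2^{r-i}(i+\log r)}.$$

An initial segment of $(2^r,2^{r+1}]$ is a union of at most one such interval for each $i$. Its sum is therefore at most $C\sqrt{2^r\log r}$ in absolute value. Summing over $r$ gives (d).

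Finally, assume (O) and allow any initial law. Normalizing $K_\theta(x,\cdot)\wedge\pi$ gives a probability kernel $\mu_{\theta,x}$ with

$$K_\theta(x,\cdot)\ge\varepsilon_0\mu_{\theta,x},\qquad\mu_{\theta,x}\le\pi/\varepsilon_0.$$

Realize each transition by drawing from $\mu_{\theta,x}$ with probability $\varepsilon_0$, and from the residual kernel otherwise. Let $X_{\tau+1}$ be the first state drawn in the former way, so that $\tau$ is geometric. Given $\tau$ and the history up to $\tau$, the subsequent process is order-blind with initial density at most $1/\varepsilon_0$. The case already proved applies to it. Part (a) follows by separating the event $\tau>n/2$, and (b) by Jensen's inequality and $E\tau=1/\varepsilon_0$. The initial segment changes $S_n$ by at most $2\min(\tau,n)$. This gives (d), and it gives (c) because $P\{2\min(\tau,n)\ge t\sqrt n/2\}\le Ce^{-ct^2}$. ■

## 4. Applications and examples

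### 4.1. General error models

The next corollary uses a standard comparison of delayed and ordinary acceptance; see Banterle et al. (2019). It needs no topology on the family of approximations.

COROLLARY 2. *Suppose that the Metropolis–Hastings kernels $K_\gamma$ satisfy (G), and that for some $\kappa>0$,*

$$\left|\log\frac{\pi^*_{\xi,x}(y)}{\pi^*_{\xi,x}(x)}-\log\frac{\pi(y)}{\pi(x)}\right|\le\kappa\quad\text{for all }\xi,x,y.\tag{20}$$

*Suppose that either the $K_\gamma$ satisfy (O) or $X_1$ has an $L^2(\pi)$ density. Then Algorithm 1 with a regular record satisfies Theorem 2, with $\varepsilon$ replaced by $e^{-\kappa}\varepsilon$.*

**Proof:** The probability (1) lies between $e^{-\kappa}\min(1,r_\gamma)$ and $\min(1,r_\gamma)$. Hence $K_\theta=e^{-\kappa}K_\gamma+(1-e^{-\kappa})K'$ for a $\pi$-invariant Markov kernel $K'$. By convexity, (G) and (O) pass to $K_\theta$ with constants $e^{-\kappa}\varepsilon$ and $e^{-\kappa}\varepsilon_0$. ■

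For example, let $F$ and $F^*$ be bounded, and let the measurement noise be nondegenerate Gaussian. Model $B+e$ by a Gaussian mixture with any number of components, with bounded means and with covariances between fixed positive definite bounds. Then (20) holds. Under the other hypotheses of Corollary 2, the mixture may be refitted at every step from Record 2 with $H=B$, using any optimizer and any model selection rule.

Theorem 1 also covers two variants, under (G), (O) and regularity of the record.

- If the rule is symmetric in the most recent $m$ records, as for an unordered sliding window, then $d_{n,j}=0$ for $j\le m$. After step $m$, the total variation error is at most $Cm^{-\varepsilon^2/4000}$.
- An order-blind error model may be combined with a proposal tuned from the exact states. Suppose that $\sup_{x,\xi}\|K_{\Gamma_{n+1},\xi}(x,\cdot)-K_{\Gamma_n,\xi}(x,\cdot)\|_{TV}\to0$ in probability. Then (D) follows by freezing $\Gamma_n$ in $A_{n,j}$.

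### 4.2. Limits of the theorems

Let $\pi$ be uniform on $I_1\cup I_2=[0,1]\cup[2,4]$. Start from $\pi$ and propose independently from $\pi$. Approximation 0 is exact. Approximation 1 is constant on each interval, and four times larger on $I_1$ than on $I_2$. Thus $K_0$ accepts every proposal, while $K_1$ accepts moves within an interval and accepts moves between intervals with probability $1/4$. Conditions (a)–(e) of Cui et al. (2011) hold, as do (G) and (O). Except in Example 3, the record is the label of the current interval, which is regular.

**Example 1.** *Condition (D) is strictly weaker than diminishing adaptation.* Let $\Theta_n$ be the parity of the number of visits to $I_1$. Theorem 2 applies, although the kernel switches with probability tending to $1/3$.

**Example 2.** *The restriction on order cannot be omitted.* Let $\Theta_n=1$ exactly when the latest record is $I_1$. The chain leaves $I_1$ with probability $1/6$ and leaves $I_2$ with probability $1/3$. Hence $P(X_n\in I_1)\to2/3$, whereas $\pi(I_1)=1/3$.

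**Example 3.** *Regularity cannot be omitted.* Take exact records $Z_n=X_n$, and let $\Theta_n$ be the parity of the number of distinct records. This rule is order-blind, and it switches kernels at each acceptance.

A regeneration cycle begins with a draw from $\pi$, which is held for a mean time of $2$ in $I_1$ or $4/3$ in $I_2$. The next state lies in $I_1$ with probability $\frac13\cdot\frac23+\frac23\cdot\frac19=\frac8{27}$, and is held for one step. The limiting fraction of time in $I_1$ is therefore

$$\frac{2/3+8/27}{2/3+8/9+1}=\frac{26}{69}\ne\frac13.$$

**Example 4.** *No uniform rate can be faster than $n^{-1/2}$.* Use $K_0$ before step $n$. At step $n$, use $K_1$ exactly when more than $m$ of the first $n$ records equal $I_1$. The quantity $K_1(x,I_1)-1/3$ equals $1/2$ on $I_1$ and $-1/4$ on $I_2$. With $Y\sim\mathrm{Bin}(n-1,1/3)$,

$$P(X_{n+1}\in I_1)-\tfrac13=\tfrac16\{P(Y\ge m)-P(Y>m)\}=\tfrac16P(Y=m).$$

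For $m=\lfloor n/3\rfloor$, this is of order $n^{-1/2}$. Theorem 2(b) attains this order, up to logarithms, at most iterations. The order in Theorem 2(d) is also optimal, by the law of the iterated logarithm for the rule that always uses $K_0$.

## 5. Discussion

Under a common spectral gap and one-step overlap, ADAMH does not need its error model to settle down. It is enough that the model is fitted to regular records whose order is withheld.

The results have limitations. The exponent $\varepsilon^2/4000$ involves neither the dimension nor the noise level of the record, but we have not optimized it. The other constants do depend on the record, and may be very large when the noise is small. A fit initialized from the previous fit is generally not order-blind, so (D) must be checked separately for it. The same is true of an error model built from differences between successive states. We have not determined the best exponent in Theorem 2(a), or whether the logarithmic factor in Theorem 2(c) can be removed.

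## References

Banterle, M., C. Grazian, A. Lee, and C. P. Robert (2019). Accelerating Metropolis–Hastings algorithms by delayed acceptance. *Foundations of Data Science 1*, 103–128.

Bérešová, S., M. Béreš, T. Luber, and S. Sysala (2026). Delayed acceptance sampling with Hamiltonian proposal subchains for random field materials inference. arXiv:2606.14743.

Chimisov, C., K. Łatuszyński, and G. O. Roberts (2018). Air Markov chain Monte Carlo. arXiv:1801.09309.

Chotard, A. (2026). Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568.

Christen, J. A. and C. Fox (2005). Markov chain Monte Carlo using an approximation. *Journal of Computational and Graphical Statistics 14*, 795–810.

Cui, T., C. Fox, and M. J. O'Sullivan (2011). *Adaptive error modelling in MCMC sampling for large scale inverse problems*. Report 687, Faculty of Engineering, University of Auckland.

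Cui, T., C. Fox, and M. J. O'Sullivan (2019). A posteriori stochastic correction of reduced models in delayed acceptance MCMC, with application to multiphase subsurface inverse problems. arXiv:1809.03176.

Cui, T., Y. M. Marzouk, and K. E. Willcox (2015). Data-driven model reduction for the Bayesian solution of inverse problems. *International Journal for Numerical Methods in Engineering 102*, 966–990.

Erlingsson, Ú., V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta (2019). Amplification by shuffling: from local to central differential privacy via anonymity. In *Proceedings of SODA 2019*, pp. 2468–2479.

Fort, G., E. Moulines, and P. Priouret (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Annals of Statistics 39*, 3262–3289.

Gilks, W. R., G. O. Roberts, and S. K. Sahu (1998). Adaptive Markov chain Monte Carlo through regeneration. *Journal of the American Statistical Association 93*, 1045–1054.

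Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics 19*, 293–325.

Holden, L., R. Hauge, and M. Holden (2009). Adaptive independent Metropolis–Hastings. *Annals of Applied Probability 19*, 395–413.

Kaipio, J. and E. Somersalo (2007). Statistical inverse problems: discretization, model reduction and inverse crimes. *Journal of Computational and Applied Mathematics 198*, 493–504.

Laitinen, P. and M. Vihola (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics 11*, 86–94.

Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics 80*, 931–954.

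Roberts, G. O. and J. S. Rosenthal (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability 44*, 458–475.

Saksman, E. and M. Vihola (2010). On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Annals of Applied Probability 20*, 2178–2203.

Sherlock, C., A. Golightly, and D. A. Henderson (2017). Adaptive, delayed-acceptance MCMC for targets with expensive likelihoods. *Journal of Computational and Graphical Statistics 26*, 434–444.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission 23*, 175–186.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica 5*, 299–308.
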